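# ADAPTIVE ESTIMATION OF A CONDITIONAL DISTRIBUTION FOR ALL ITS EVENTS AT ONCE, WITH OR WITHOUT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of the conditional distribution function of $Y\in\mathbb R^k$ given $X\in\mathbb R^d$ yields, by integration, an estimator of every regression function $\mathbb E[g(Y)\mid X=x]$. We determine when all these estimators can be minimax together, each for its own unknown regularity in $x$. Suppose that the conditional density is bounded and has regularity $\gamma>0$ in $y$, and that $g$ has regularity $\beta\ge0$. The case $\beta=0$ includes the indicators of all Borel sets. We prove that adaptation is possible exactly up to the regularity
$$\alpha^*=d\,\min\Big\{\frac{\beta+\gamma}{k}+\frac12,\ \frac{\beta+\gamma}{(k-4\beta)_+}\Big\}.$$
It is achieved by least squares on a space learned from the data. Beyond $\alpha^*$ we find all attainable combinations of rates, with no logarithmic gap. The results extend to independently right-censored responses.

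**AMS subject classification.** 62G08, 62C20, 62N02.

**Keywords.** Adaptive estimation. Censored data. Conditional distribution function. Plug-in property. Spectral methods.

## 1. Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ in $[0,1]^d\times[0,\infty)^k$, and let $F(x,\cdot)$ be the conditional distribution function of $Y$ given $X=x$. An estimator $\hat F$ is usually computed once and then used for many questions. For a function $g$, which we call a *feature*, one estimates
$$m_g(x)=\int g(y)F(x,dy)\qquad\text{by}\qquad\hat m_g(x)=\int g(y)\hat F(x,dy).\tag{1}$$

For $d=k=1$, Brunel, Comte and Lacour (2008) estimate $F$ by penalized least squares. If $F$ has anisotropic regularity $(\alpha_1,\alpha_2)$, with $\alpha_1>1/2$ and $\alpha_2>1$, they obtain the minimax rate $n^{-2\alpha_1/(2\alpha_1+1)}$, in which $\alpha_2$ plays no part. Their procedure selects one space in the $x$-direction, so all the functions $\hat m_g$ receive the same amount of smoothing.

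The functions $m_g$, however, can have very different regularities. Take an equal mixture of two translates of a symmetric density, centered at $1/2\pm b(x)$. Then $F$ inherits the roughness of $b$, while $\mathbb P(Y\le1/2\mid X=x)$ is constant. A statistician who is told $g$ can regress $g(Y)$ on $X$ and adapt to the regularity of $m_g$. Can one $\hat F$ do as well for every $g$? The difficulty is that (1) is linear in $g$, whereas adaptive regression is not linear in the responses.

We answer this question for bounded conditional densities with Besov regularity in $y$. When $d=k=1$, one estimator adapts to the regularity of $x\mapsto\mathbb P(Y\in E\mid X=x)$, uniformly over all Borel sets $E\subset[0,1]$, up to the regularity $\alpha_2-1$. No estimator adapts further. For Lipschitz features the limit is $\alpha_2+1/2$. Thus the regularity in $y$, which is absent from the rate, fixes the range of adaptation.

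In general there are two distinct obstructions. The functions $m_g$ may span too many directions, or one of their directions may be statistically undetectable. We show that these account for the whole cost: every estimator is dominated up to constants, at all regularities together, by a member of an explicit one-parameter family.

The requirement that one estimator serve many functionals is the plug-in property of Bickel and Ritov (2003), who consider functionals estimable at the parametric rate. The closest result to ours is that of Matsuda (2022). In a Gaussian sequence model with a fixed number of responses, he adapts to all their linear combinations by singular value shrinkage. His remainder term grows with the number of responses, which is infinite here. Chernov and Vovk (2009) give one forecast that competes under many losses, at a cost logarithmic in their number. Covering arguments based on such a bound do not apply to all Borel sets, a class of infinite entropy.

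Optimal rates for the conditional law as a whole are given by Efromovich (2007), Li, Neykov and Balakrishnan (2021) and Tang and Yang (2025). Madrid Padilla et al. (2025) treat distribution functions under convex constraints, and Norets and Stenborg Petterson (2026) deduce bounds for conditional probabilities and moments from a density estimator. These results do not give each $m_g$ the rate of its own regularity.

The matrix that we diagonalize is a version of the one used in sliced inverse regression (Li, 1991). We use the fact that the left singular space of a wide matrix can be estimated when the right one cannot (Florescu and Perkins, 2016; Cai and Zhang, 2018). Our lower bound has the form of a constrained risk inequality (Brown and Low, 1996), although here it comes from linearity in $g$.

Section 2 treats uncensored data and Section 3 censored data. Section 4 gives examples, and Section 5 contains the proofs.

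## 2. The uncensored case

Put $A_1=[0,1]^d$, $A_2=[0,1]^k$ and $A=A_1\times A_2$. We write $\|\cdot\|$ for Lebesgue $L^2$ norms and for operator norms of matrices, and $|\cdot|$ for Euclidean norms.

Fix an integer $r$. All regularities $\alpha,\beta,\gamma$ are smaller than $r$. Let $\omega(h,t)=\sup_{|z|\le t}\|\Delta_z^rh\|$ be the $L^2$ modulus of smoothness of order $r$. For functions on $A$, let $\omega_y$ be the same modulus with differences in $y$ only. Given $0<f_0\le1\le L$ and $\gamma>0$, we assume:

**[A1]** $X$ has a density with $f_0\le f_X\le L$ on $A_1$.

**[A2]** On $A_2$, the conditional law of $Y$ has a density $\pi(x,y)\le L$, and $\omega_y(\pi,t)\le Lt^\gamma$ for $t\le1$.

No regularity of $\pi$ in $x$ is required.

### 2.1. Features and risks

Let $\mathcal G_0$ be the set of all Borel functions that are bounded by $1$ and vanish outside $A_2$. For $\beta>0$, define the Sobolev class
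$$\mathcal G_\beta=\Big\{g\in\mathcal G_0:\ \int_0^1t^{-2\beta-1}\omega^2(g,t)\,dt\le1\Big\},$$
where the modulus is computed on $A_2$. The regularity of $m_g$ is measured by the Besov balls
$$\mathcal B(\alpha)=\Big\{m:\ \|m\|+\sup_{t\le1}t^{-\alpha}\omega(m,t)\le1\Big\},\qquad\mathcal B(\infty)=\{0\}.$$

An *estimator* is any measurable, possibly randomized, rule that assigns to each $x$ a finite signed measure $\hat F(x,dy)$. Its risk at regularity $\alpha$ is
$$R_n(\hat F,\alpha)=\sup\mathbb E\|\hat m_g-m_g\|^2.$$
The supremum is over all laws satisfying [A1]–[A2] and all $g\in\mathcal G_\beta$ such that $m_g\in\mathcal B(\alpha)$. We use the notation
$$s=\frac{\beta+\gamma}k,\qquad\rho_n(\alpha)=n^{-\frac{2\alpha}{2\alpha+d}},\qquad\tau_n(N)=\Big(\frac N{n^2}\Big)^{\frac{2(\beta+\gamma)}{k+4\gamma}},\qquad\theta_n(\alpha)=n^{-4\big/\left(\frac d\alpha+\frac{k+4\gamma}{\beta+\gamma}\right)}.$$
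Here $\rho_n(\alpha)$ is the usual regression rate, and $\theta_n(\alpha)$ is the common value of $N^{-2\alpha/d}$ and $\tau_n(N)$ where they cross.

Constants $c,C$ depend only on $d,k,r,\beta,\gamma,f_0,L$, and on $\alpha$ when it appears. All statements are for $n$ larger than such a constant.

### 2.2. Estimation procedure

Split the sample into four parts of size $\lfloor n/4\rfloor$, with empirical means $\mathbb P_0,\dots,\mathbb P_3$. Part $0$ is needed only under censoring.

In both directions we use piecewise polynomials of degree less than $r$ on regular dyadic partitions. On $A_1$, we index these nested spaces $S_N$ by their dimension $N$, and $\varphi=\varphi_N$ is the column vector of an orthonormal basis. Put $\ell_n=\log^4n$, and let $\mathcal N_n$ be the set of dimensions in $[\ell_n,n/\ell_n]$.

On $A_2$, let $\Pi_j$ be the orthogonal projection on the space of mesh $2^{-j}$, with rank $K_j\asymp2^{jk}$, and put $\Pi_{-1}=0$. Let $(\psi_{jl})_l$ be an orthonormal basis of the range of $\Pi_j-\Pi_{j-1}$, extended by zero outside $A_2$. Define
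$$\psi=(2^{-j\beta}\psi_{jl})_{j\le J,\,l},\qquad T_J=\sum_{j\le J}\sum_l2^{-4j\beta},\qquad\lambda_{N,J}=\frac{N+\sqrt{NT_J}}n.$$
A pair $(N,J)$ is *admissible* if $N\in\mathcal N_n$ and $NK_J\le n^2/\ell_n^2$. For such a pair set
$$\hat\Gamma_N=\mathbb P_1[\varphi(X)\varphi(X)^\top],\qquad\hat\Theta_a=\mathbb P_a[\varphi(X)\psi(Y)^\top],\qquad\hat M_{N,J}=\tfrac12(\hat\Theta_1\hat\Theta_2^\top+\hat\Theta_2\hat\Theta_1^\top).\tag{2}$$
To a subspace $B\subset\mathbb R^N$ we associate the function space $V_N(B)=\{\varphi^\top\hat\Gamma_N^+b:b\in B\}$, where $+$ denotes the pseudo-inverse.

Let $C_0$ be the constant of Proposition 1 below. For each $N\in\mathcal N_n$, choose measurably a subspace $\tilde B_N$ of smallest dimension such that
$$u^\top\hat M_{N,J}u\le2C_0\lambda_{N,J}\quad\text{for all unit vectors }u\perp\tilde B_N\text{ and all admissible }J.\tag{3}$$
Put $\tilde V=\sum_{N\in\mathcal N_n}V_N(\tilde B_N)$.

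Finally, the *least squares estimator on a space $V$* is defined by
$$\hat m_g=\arg\min_{t\in V}\mathbb P_3\big[t^2(X)-2t(X)g(Y)\big].\tag{4}$$
It is set to zero unless $\mathbb P_3[\varphi\varphi^\top]\succeq(f_0/2)I$ for the largest $N\in\mathcal N_n$. We denote by $\tilde F$ the least squares estimator on $\tilde V$.

### 2.3. About the definition of the estimator

The solution of (4) has the form $\sum_iW_i(x)g(Y_i)$, with weights that do not depend on $g$. It therefore comes from a single signed measure, as in (1). For indicators of half-lines, (4) is the contrast of Brunel, Comte and Lacour (2008), with no projection in $y$. As with their estimator, monotonicity in $y$ is not guaranteed.

The choice of $\tilde V$ rests on the following result. Let $\Theta=\mathbb E[\varphi(X)\psi(Y)^\top]$ and $M_{N,J}=\Theta\Theta^\top$.

**Proposition 1.** *There are a constant $C_0$, not depending on $\gamma$, and an event $\Omega$ of probability at least $1-n^{-2}$, on which all admissible pairs satisfy $\hat\Gamma_N\succeq(f_0/2)I$ and*
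$$\tfrac14M_{N,J}-C_0\lambda_{N,J}I\ \preceq\ \hat M_{N,J}\ \preceq\ 3M_{N,J}+C_0\lambda_{N,J}I.\tag{5}$$

The number $K_J$ of columns of $\Theta$ may be much larger than $n$. The estimator $\tilde F$ uses $\beta,r,f_0,L$, but neither $\alpha$ nor $\gamma$.

### 2.4. Main result

**Theorem 1.** *Under* [A1]–[A2]*, the estimator $\tilde F$ satisfies, for every $g\in\mathcal G_\beta$,*
$$\mathbb E\|\tilde m_g-m_g\|^2\le C\min_{N\in\mathcal N_n}\Big\{\operatorname{dist}^2(m_g,S_N)+\frac Nn+\tau_n(N)\Big\}+Cn^{-\frac{2s+1}{2s+2}}.\tag{6}$$

The minimum is taken separately for each feature, although there is only one estimator. Define
$$\alpha^*=d\,\min\Big\{s+\frac12,\ \frac{\beta+\gamma}{(k-4\beta)_+}\Big\},\tag{7}$$
where the second term is infinite if $4\beta\ge k$.

**Corollary 1.** *For every $\alpha\le\alpha^*$, we have $R_n(\tilde F,\alpha)\le C\rho_n(\alpha)$.*

Beyond $\alpha^*$ one has to choose which features to favor. We parametrize this choice by a dimension $D\in[1,n]$, and now allow the estimator to use $\gamma$.

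Put $\varepsilon(N)=N/n+\tau_n(N)$, and let $J(N)$ be the smallest $J$ with $2^{J(k+4\gamma)}\ge n^2/N$. Let $N_1$ be the largest $N\in\mathcal N_n$ with $\varepsilon(N)\le D^{-(2s+1)}$, or $\min\mathcal N_n$ if there is none. For $N\ge N_1$, let $\hat B_N$ be spanned by the first
$$q_N=\big\lfloor\min\{N,\ D,\ \varepsilon(N)^{-1/(2s+1)}\}\big\rfloor$$
eigenvectors of $\hat M_{N,J(N)}$, in decreasing order of eigenvalues. Let $S_{(D)}$ be the first dyadic space whose dimension is at least $\min(D,\max\mathcal N_n)$. We denote by $\hat F_D$ the least squares estimator on $S_{(D)}+\sum_{N\ge N_1}V_N(\hat B_N)$.

**Theorem 2.** *For all $D\in[1,n]$ and $\alpha\in(0,r)$, we have $R_n(\hat F_D,\infty)\le CD/n$ and $R_n(\hat F_D,\alpha)\le C\,\Psi_n(D,\alpha)$, where*
$$\Psi_n(D,\alpha)=\frac Dn+\rho_n(\alpha)+\min\Big\{D^{-2\alpha/d},\ \theta_n(\alpha)+D^{-(2s+1)}\Big\}.$$

### 2.5. Lower bound

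**Theorem 3.** *Let $\hat F$ be any estimator, and let $D$ be the point of $[1,n]$ nearest to $nR_n(\hat F,\infty)$. Then*
$$R_n(\hat F,\alpha)\ge c\,\Psi_n(D,\alpha)\qquad\text{for every }\alpha\in(0,r).$$

The number $D$ does not depend on $\alpha$. Hence every estimator, monotone or not, is dominated up to constants by one $\hat F_D$ at all regularities together.

**Corollary 2.** *Let $0<\alpha<\alpha'<r$.*

*(i) A sequence of estimators can attain both rates $\rho_n(\alpha)$ and $\rho_n(\alpha')$ if and only if*
$$\alpha(k-4\beta)\le d(\beta+\gamma)\qquad\text{and}\qquad\alpha\,\frac{2\alpha'+d}{2\alpha+d}\le d\Big(s+\frac12\Big).\tag{8}$$

*(ii) A sequence of estimators can attain $\rho_n$ at every point of $[\alpha,\alpha']$ if and only if $\alpha'\le\alpha^*$.*

Thus $\tilde F$ adapts over the largest possible range, without knowing $\gamma$.

**Remark 1.** The two terms in (7) have different origins. The quantity $D^{-(2s+1)}$ bounds the squared error with which a $D$-dimensional space can approximate all the $m_g$. The quantity $\tau_n(N)$ is the cost of detecting that space. For $N=1$ it is the squared separation rate of goodness-of-fit testing: see Ingster (1987) for $\beta=0$, and Tang and Yang (2023) for $0<4\beta<k$.

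## 3. The censored case

Let $k=1$. We now observe $X_i$, $Z_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$. The $C_i$ are i.i.d., independent of the pairs $(X_i,Y_i)$, and have an unknown survival function $\bar G$. We add the following assumption, and let constants depend on $c_G$.

**[A3]** $\bar G(1)\ge c_G$ and $\mathbb P(Y>1)\ge c_G$, where $c_G\in(0,1/2]$ is given.

### 3.1. Estimation procedure

Compute the Kaplan–Meier estimator $\hat{\bar G}$ on part $0$ of the sample. On the other parts, set
$$w=\frac{\delta}{\max\{\hat{\bar G}(Z),c_G\}}.$$
Replace $\psi(Y)$ by $w\psi(Z)$ in (2), and $g(Y)$ by $wg(Z)$ in (4). This is the weighting of Koul, Susarla and Van Ryzin (1981).

### 3.2. Risk bound

**Theorem 4.** *For censored observations, with suprema taken over the laws satisfying* [A1]–[A3]*, Proposition 1, Theorems 1–3 and Corollaries 1–2 remain true.*

## 4. Examples

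The table gives $\alpha^*$ for $d=1$. When $k=1$, a density of regularity $\gamma$ corresponds to a distribution function of regularity $\alpha_2=\gamma+1$.

| Features | Response dimension | $\alpha^*$ |
|---|---|---|
| all bounded functions | $k=1$ | $\alpha_2-1$ |
| all bounded functions | any $k$ | $\gamma/k$ |
| $\beta=1$ | $k=1$ | $\alpha_2+1/2$ |
| $\beta=1$ | $k(k-4)\le8(1+\gamma)$ | $(1+\gamma)/k+1/2$ |
| $\beta=1$ | $k(k-4)>8(1+\gamma)$ | $(1+\gamma)/(k-4)$ |

The last three rows also hold for Lipschitz features, because the features in our lower bound are uniformly Lipschitz when $\beta=1$. The first two rows hold for events alone.

**Proposition 2.** *For $\beta=0$, Corollary 2 remains true if $\mathcal G_0$ is replaced by the indicators of the Borel subsets of $A_2$.*

For instance, take $d=k=\gamma=1$ and $\beta=0$. The estimator $\hat F_D$ with $D=n^{1/4}$ is minimax at $\alpha=3/2$ and at every $\alpha\le1$. At $\alpha=5/4$ its rate is $n^{-20/29}$, instead of $n^{-5/7}$. No estimator that is minimax at $3/2$ does better.

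Two limits of these results should be noted. The lower bounds concern uniformity over a class of features, and do not forbid adaptation for a feature named in advance. We also do not determine whether monotone estimators attain the upper bounds.

## 5. Proofs

The upper bounds are proved with the weights $w$. The uncensored case is $w=1$ and $Z=Y$.

### 5.1. Preliminaries

**Approximation.** Projections on piecewise polynomials have kernels whose $L^1$ norms in each variable are uniformly bounded. Moreover $|\varphi|^2\le CN$ and $\sum_l\psi_{jl}^2\le C2^{jk}$.

We use Whitney's inequality in averaged form (see DeVore and Popov, 1988):
$$\|h-\Pi_jh\|^2\le C2^{jk}\int_{|z|\le C2^{-j}}\|\Delta_z^rh\|^2dz.$$
After integration in $x$ where needed, it gives, for $g\in\mathcal G_\beta$ and $m\in\mathcal B(\alpha)$,
$$\|\pi-\Pi_j\pi\|\le C2^{-j\gamma},\qquad\sum_j2^{2j\beta}\|(\Pi_j-\Pi_{j-1})g\|^2\le C,\qquad\operatorname{dist}(m,S_N)\le CN^{-\alpha/d}.\tag{9}$$
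For $\beta=0$ the middle bound is Bessel's inequality.

**Weights.** Given part $0$ of the sample, a function $h$ supported in $A$ satisfies
$$\mathbb E[wh(X,Z)]=\iint h(x,y)f_X(x)\pi(x,y)q(y)\,dx\,dy,\qquad\mathbb E[w^2h^2(X,Z)]\le C\|h\|^2.\tag{10}$$
Here $q=\bar G/\max(\hat{\bar G},c_G)$, and $q=1$ without censoring. Put $\eta=\sup_{A_2}|q-1|$.

The inequality of Bitouzé, Laurent and Massart (1999) states that, for a sample of size $n'$,
$$\mathbb P\Big(\sqrt{n'}\sup_y\mathbb P(Y>y)\,|\hat{\bar G}(y)-\bar G(y)|>t\Big)\le2.5\,e^{-2t^2+Ct}.$$
By [A3], it follows that
$$\mathbb E\eta^2\le C/n,\qquad\mathbb P(\eta^2>\ell_n/n)\le n^{-3}.\tag{11}$$

**Random matrices.** The matrix Chernoff inequality (Tropp, 2012) shows that $\mathbb P_a[\varphi\varphi^\top]\succeq(f_0/2)I$ fails with probability at most $Ne^{-cn/N}$. This is at most $n^{-4}$ for $N\in\mathcal N_n$.

We also use the following form of the sharp concentration inequality of Brailovskaya and van Handel (2024). Let $W$ be a sum of independent, centered, symmetric $p\times p$ matrices of norm at most $R$. Let $\sigma^2=\|\mathbb EW^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $W$. Then, with probability at least $1-Cpe^{-t}$,
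$$\|W\|\le2\sigma+C\big\{(v\sigma)^{1/2}(\log p)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\},\tag{12}$$
where $C$ is universal.

**Lemma 1.** *Let $N\in\mathcal N_n$, and let $z$ be a bounded function on $A_2$ with at most $n^2$ coordinates. Put $\Sigma=\int zz^\top$ and $\nu_a(z)=(\mathbb P_a-\mathbb E)[w\varphi(X)z(Z)^\top]$. Given part $0$, with probability at least $1-n^{-10}$,*
$$\|\nu_a(z)\|\le C\sqrt{\frac{N\|\Sigma\|+\operatorname{tr}\Sigma}n}+C\,\frac{\sqrt{N\ell_n}}n\,\sup|z|.$$

*Proof.* Apply (12) to the symmetric dilation of $\nu_a(z)$, with $t=C\log n$. By Young's inequality, its right side is at most $C\{\sigma+(v+R)\sqrt{\ell_n}\}$. By (10) and the orthonormality of $\varphi$,
$$\sigma^2\le C(N\|\Sigma\|+\operatorname{tr}\Sigma)/n,\qquad v^2\le C\|\Sigma\|/n,\qquad R\le C\sqrt N\sup|z|/n.$$
The term $v\sqrt{\ell_n}$ is absorbed because $N\ge\ell_n$. $\square$

### 5.2. Proof of Proposition 1

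Condition on part $0$, fix an admissible pair, and drop the indices $N,J$. Put
$$\Theta_w=\mathbb E[w\varphi\psi^\top],\qquad M_w=\Theta_w\Theta_w^\top,\qquad E_a=\hat\Theta_a-\Theta_w.$$
Let $\Lambda$ be the diagonal matrix of the weights $2^{-j\beta}$. Then
$$\int\psi\psi^\top=\Lambda^2\preceq I,\qquad|\Lambda\psi|^2\le CT,\qquad|\psi|^2\le C\operatorname{tr}\Lambda^2\le C\sqrt{KT}.$$
By summation by parts, $\kappa(y,y')=\psi(y)^\top\psi(y')$ is a convex combination of the kernels of $\Pi_0,\dots,\Pi_J$. Hence $\sup_y\int|\kappa(y,y')|dy'\le C$. By (10) and Bessel's inequality, $\sup_y|\Theta_w\psi(y)|\le C$.

We apply Lemma 1 four times.

(a) Take $z=(M_w+\lambda I)^{-1/2}\Theta_w\psi$. It has $N$ coordinates, $\Sigma\preceq I$, and $\sup|z|\le C\lambda^{-1/2}\le C\sqrt{n/N}$. Hence
$$\|E_a\Theta_w^\top(M_w+\lambda I)^{-1/2}\|\le C\sqrt{N/n},\qquad a=1,2.$$

(b) Take $z=\Lambda\psi$, so that $\Sigma=\Lambda^4$. Since $N\ell_n\le n$, we get $\|E_1\Lambda\|^2\le C(N+T)/n$.

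(c) For fixed $y$, take $z=\kappa(\cdot,y)$. Then $\Sigma\le CT$ and $\sup|z|\le C\sqrt{KT}$. By admissibility,
$$|E_1\psi(y)|\le C\sqrt{NT/n}+C\sqrt{NKT\ell_n}/n\le C\sqrt{T/\ell_n}.$$
The function $E_1\psi$ is a vector polynomial on each dyadic cube. Its supremum there is at most a constant times its maximum over a rescaled fixed set of interpolation nodes. There are $K\le n^2$ nodes in all, so a union bound makes the estimate uniform in $y$.

(d) Condition also on part $1$, and take $z=E_1\psi$ in part $2$. It has $N$ coordinates and $\Sigma=E_1\Lambda^2E_1^\top$. By (b) and (c),
$$\|E_2E_1^\top\|\le C\sqrt{N(N+T)}/n+C\sqrt{NT}/n\le C\lambda.$$

For a unit vector $u$,
$$u^\top(\hat M-M_w)u=u^\top(E_1+E_2)\Theta_w^\top u+u^\top E_2E_1^\top u.$$
By (a) and (d), the absolute value of this quantity is at most
$$C\sqrt{N/n}\,\sqrt{u^\top M_wu+\lambda}+C\lambda\le\tfrac12u^\top M_wu+C\lambda.$$

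Finally, (10) gives $\|\Theta_w-\Theta\|\le C\eta$. Outside the event in (11) we have $\eta^2\le\lambda$, and therefore
$$\tfrac12M-C\lambda I\preceq M_w\preceq2M+C\lambda I.$$
This proves (5). There are $O(\log^2n)$ admissible pairs, so the total probability of failure, including that for $\hat\Gamma_N$, is at most $n^{-2}$. The regularity of $\pi$ was not used. $\square$

### 5.3. Three lemmas

Write $\mu_1(M)\ge\mu_2(M)\ge\cdots$ for the eigenvalues of $M$.

**Lemma 2.** *For all $N$, $J$ and $i$, we have $\mu_i(M_{N,J})\le Ci^{-(2s+1)}$.*

*Proof.* By (9) and Bessel's inequality, the columns of $\Theta$ of level $j$ have total squared norm at most $C2^{-2j(\beta+\gamma)}$. In particular $\operatorname{tr}M\le C$, which settles the case $i<2K_0$.

Otherwise, take the largest $j$ with $K_j\le i/2$. The levels up to $j$ contribute to $M$ a matrix of rank at most $i/2$. The others contribute a positive semidefinite matrix of trace at most $Ci^{-2s}$. Weyl's inequality gives $\mu_i(M)\le Ci^{-2s}/(i/2)$. $\square$

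Since $\gamma>0$, the pair $(N,J(N))$ is admissible for all $N\in\mathcal N_n$ when $n$ is large. Moreover,
$$2^{-2J(N)(\beta+\gamma)}\le\tau_n(N),\qquad\lambda_{N,J(N)}\le C\varepsilon(N).\tag{13}$$
Indeed, if $4\beta<k$, then $T_J\asymp2^{J(k-4\beta)}$, so $\sqrt{NT_{J(N)}}/n\asymp\tau_n(N)$. If $4\beta\ge k$, then $T_{J(N)}\le C\log n\le CN$.

**Lemma 3.** *Let $B\subset\mathbb R^N$ be a random subspace. Suppose that, on $\Omega$, $u^\top M_{N,J(N)}u\le\Delta$ for all unit vectors $u\perp B$. Then, for $g\in\mathcal G_\beta$,*
$$\mathbb E\big[\operatorname{dist}^2(m_g,V_N(B))\mathbb 1_\Omega\big]\le C\{\operatorname{dist}^2(m_g,S_N)+\varepsilon(N)+\Delta\}.$$

*Proof.* Put $J=J(N)$ and $b=\mathbb E[\varphi(X)g(Y)]$. By (9), $\Pi_Jg=\psi^\top v$ with $|v|\le C$. Since $I-\Pi_J$ is an orthogonal projection,
$$|b-\Theta v|\le L\,\|g-\Pi_Jg\|\,\|\pi-\Pi_J\pi\|\le C\sqrt{\tau_n(N)}.$$
On $\Omega$ we have $\operatorname{dist}(\Theta v,B)\le\sqrt\Delta\,|v|$. Hence $\operatorname{dist}^2(b,B)\le C\{\Delta+\tau_n(N)\}$.

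Let $f=\varphi^\top a$ be the orthogonal projection of $m_g$ on $S_N$. It is bounded by a constant. The vector $\hat\Gamma_Na=\mathbb P_1[\varphi f]$ has total variance at most $CN/n$, and its mean is within $L\|f-m_g\|$ of $b$. On $\Omega$,
$$\operatorname{dist}(f,V_N(B))\le\frac2{f_0}\big\{|\hat\Gamma_Na-b|+\operatorname{dist}(b,B)\big\}.$$
The triangle inequality concludes the proof. $\square$

**Lemma 4.** *Let $V$ be a subspace of the largest $S_N$, $N\in\mathcal N_n$, built from parts $0,1,2$. The least squares estimator on $V$ satisfies, for $g\in\mathcal G_0$,*
$$\mathbb E\|\hat m_g-m_g\|^2\le C\,\mathbb E\Big[\Big(\operatorname{dist}^2(m_g,V)+\frac{\dim V}n\Big)\mathbb 1_\Omega\Big]+\frac Cn.$$

*Proof.* Condition on parts $0,1,2$. The variable $U=wg(Z)$ is bounded, and $m(x)=\mathbb E[U\mid X=x]$ satisfies $\|m-m_g\|_\infty\le\eta$.

Let $f$ be the projection of $m$ on $V$ in $L^2(f_X)$, and let $e$ be the vector of an $L^2(f_X)$-orthonormal basis of $V$. Then $|e(x)|^2\le C\max\mathcal N_n\le Cn$. When the estimator is not set to zero, $\mathbb P_3[ee^\top]\succeq cI$, so that
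$$\|\hat m_g-f\|^2\le C\,\big|\mathbb P_3[e(X)(U-f(X))]\big|^2.$$
The vector on the right is centered. Its expected squared norm is at most
$$\frac Cn\,\mathbb E\Big[|e(X)|^2\big\{\operatorname{Var}(U\mid X)+(m-f)^2(X)\big\}\Big]\le C\frac{\dim V}n+C\|m-f\|^2.$$
Also $\|m-f\|\le C\{\operatorname{dist}(m_g,V)+\eta\}$.

The estimator is set to zero with probability at most $n^{-4}$, and its loss is then at most $1$. We conclude by (11), since $\operatorname{dist}(m_g,V)\le1$ and $\dim V\le n$ outside $\Omega$. $\square$

### 5.4. Proofs of Theorem 1, Corollary 1 and Theorem 2

**Theorem 1.** Work on $\Omega$, fix $N$, and let $\bar J$ be the largest admissible $J$. Then $M_{N,J}\preceq M_{N,\bar J}$ for all admissible $J$.

By (5), the span of the eigenvectors of $M_{N,\bar J}$ with eigenvalues above $C_0N/(3n)$ satisfies (3). Lemma 2 and the minimality of $\tilde B_N$ give
$$\dim\tilde B_N\le C\min\{N,(n/N)^{1/(2s+1)}\}.$$
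Summing over the geometric sequence $\mathcal N_n$ gives $\dim\tilde V\le Cn^{1/(2s+2)}$.

By (3), (5) and (13), every unit vector $u\perp\tilde B_N$ satisfies
$$u^\top M_{N,J(N)}u\le12C_0\lambda_{N,J(N)}\le C\varepsilon(N).$$
Lemmas 3 and 4, applied with the minimizing $N$, give (6). $\square$

**Corollary 1.** The function $N^{-2\alpha/d}+\varepsilon(N)$ is minimized, up to constants, at a power of $n$ with exponent in $(0,1)$. Let $N_\alpha\in\mathcal N_n$ be of this order. Then
$$N_\alpha^{-2\alpha/d}+\varepsilon(N_\alpha)\le C\{\rho_n(\alpha)+\theta_n(\alpha)\}.\tag{14}$$
Comparing exponents shows that
$$\theta_n(\alpha)=O(\rho_n(\alpha))\iff\alpha(k-4\beta)\le d(\beta+\gamma).\tag{15}$$
The last term of (6) is $C\rho_n(d(s+1/2))$. The corollary follows from (9). $\square$

**Theorem 2.** The sequence $\varepsilon(N)$ grows at least geometrically along $\mathcal N_n$, and it exceeds $D^{-(2s+1)}$ for $N>N_1$. Therefore $\sum_{N\ge N_1}q_N\le CD$, and the space used by $\hat F_D$ has dimension at most $CD$.

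Lemma 4 gives the bound for $\alpha=\infty$. Since the space contains $S_{(D)}$, it also gives
$$R_n(\hat F_D,\alpha)\le C(D/n+D^{-2\alpha/d}).$$
This includes the case $D>\max\mathcal N_n$, where $D/n\ge c/\ell_n$ dominates the approximation error.

Next let $N=\max(N_\alpha,N_1)$, so that $\varepsilon(N)\le\varepsilon(N_\alpha)+D^{-(2s+1)}$. On $\Omega$, for a unit vector $u\perp\hat B_N$, (5) and Lemma 2 give
$$u^\top Mu\le4\mu_{q_N+1}(\hat M)+C\lambda\le12\mu_{q_N+1}(M)+C\lambda\le C\{D^{-(2s+1)}+\varepsilon(N)\}.$$
If $q_N=N$, there is no such $u$ and nothing to check. Lemmas 3 and 4 and (14) now give
$$R_n(\hat F_D,\alpha)\le C\{D/n+\rho_n(\alpha)+\theta_n(\alpha)+D^{-(2s+1)}\}.$$
Taking the smaller of the two bounds proves the theorem. $\square$

### 5.5. Proof of Theorem 3

Write $R(\alpha)=R_n(\hat F,\alpha)$. We construct a feature whose regression function is hard to estimate, but which is the sum of a feature with zero regression function and a small multiple of another feature. By linearity, the estimator cannot be accurate for both summands.

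**Lemma 5.** *We have $R(\alpha)\ge c\rho_n(\alpha)$. Moreover, let $N\le n$ be a power of $2^d$, and let $W$ be either $N^{-(2s+1)}$ or $\tau_n(N)$. Then*
$$\frac{R(\infty)}{\min(W,N/n)}+\frac{R(\alpha)}{\min(W,N^{-2\alpha/d})}\ge c.\tag{16}$$

*Proof.* **Step 1: the laws.** Let $X$ be uniform. Divide $A_1$ into $N$ equal cubes $Q_j$. Place inside them rescaled copies $\xi_j$ of one nonzero, smooth, compactly supported function bounded by $1$.

For $K$ a power of $2^k$, divide $[0,1/2]^k$ into $K$ equal cubes $I_l$, and put $I_0=[1/2,1]^k$. Place inside these cubes rescaled copies $\chi_l$ of one nonzero, smooth, compactly supported function that is bounded by $1$ and has integral zero. Then, for positive constants $c_1,c_2$ and $l\ge1$,
$$\|\chi_0\|^2=c_1,\qquad\|\chi_l\|^2=c_1/K,\qquad\|\xi_j\|^2=c_2/N.$$
Bounding a difference either by the function or by its derivatives of order $r$ gives
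$$\omega\Big(\sum_{l\ge1}a_l\chi_l,\ t\Big)\le C\min(1,tK^{1/k})^r\Big(\frac1K\sum_la_l^2\Big)^{1/2},\tag{17}$$
and similarly for the $\xi_j$.

Let $\epsilon$ be a small constant, and put $\sigma=\epsilon K^{-\gamma/k}$. Give $Y$ mass $1/2$ at $(2,\dots,2)$, and on $A_2$ the conditional density
$$\pi(x,y)=\frac12+a f(x)\chi_0(y)+\sigma\sum_{l=1}^Ku_l(x)\chi_l(y).\tag{18}$$
We use two families, both indexed by signs $e\in\{-1,1\}^N$.

*Family I, for $W=N^{-(2s+1)}$.* Take $N\le K<2^kN$, and let $H$ be a Hadamard matrix of order $N$. For $l\le N$, put $u_l=\sum_jH_{jl}\xi_j$ and $v_l=e_l$. For $l>N$, put $u_l=0$ and $v_l=0$. Set
$$f=N^{-1/2}\sum_{l\le N}e_lu_l,\qquad b=\epsilon K^{-s}\sqrt N/K.$$

*Family II, for $W=\tau_n(N)$.* Take the smallest $K\ge(n^2/N)^{k/(k+4\gamma)}$. Introduce further signs $v\in\{-1,1\}^K$, and set
$$f=\sum_je_j\xi_j,\qquad u_l=v_lf,\qquad b=\epsilon K^{-s}.$$

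In both families $b^2\asymp\epsilon^2W$, and we take $a=\min(b,\epsilon\sqrt{N/n})$. Then $|u_l|\le1$ and $a\|f\|_\infty\le\epsilon$; in Family I the latter follows from $\|f\|_\infty\le\sqrt N$. For small $\epsilon$ we have $1/4\le\pi\le3/4$, and [A2] follows from (17). In both families the coefficients of $f$ on the $\xi_j$ have mean square $1$.

**Step 2: the features.** Put $h=K^{-\beta/k}\sum_{l\ge1}v_l\chi_l$. Integration against (18) gives
$$m_{\chi_0}=c_1af,\qquad m_h=c_1bf.$$
Let $a'=\min(b,N^{-\alpha/d})$, and for a small constant $c_3$ define
$$g_0=c_3\Big(\chi_0-\frac ab\,h\Big),\qquad g_1=c_3\,\frac{a'}b\,h.$$
By (17), both belong to $\mathcal G_\beta$. Moreover $m_{g_0}=0$ and $m_{g_1}\in\mathcal B(\alpha)$.

The statistic $\hat f=\hat m_{\chi_0}/(c_1a)$ does not use the unknown signs. Since $c_3\chi_0=g_0+(a/a')g_1$, linearity gives, under every law in the family,
$$\mathbb E\|\hat f-f\|^2\le C\Big\{\frac{R(\infty)}{a^2}+\frac{R(\alpha)}{a'^2}\Big\}.\tag{19}$$

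**Step 3: $f$ cannot be estimated.** Draw all signs independently and uniformly. In both families $f=\sum_je_jf_j$, where the $f_j$ are orthogonal with squared norm $c_2/N$.

Let $P_e$ be the law of the sample given $e$, averaged over $v$ in Family II. By Assouad's argument, the average risk of any estimator of $f$ is at least $c_2/4$, provided that $P_e$ and $P_{e'}$ are within $1/2$ in total variation whenever $e$ and $e'$ differ in a single coordinate $j$.

In Family I, their Kullback–Leibler divergence is at most $Cna^2/N\le C\epsilon^2$, which suffices for small $\epsilon$.

For Family II, define
$$\mathsf h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2,\qquad\mathsf d(p,p')=\int\frac{(p-p')^2}{2(p+p')}.$$
We have $\mathsf h^2/2\le\mathsf d\le\mathsf h^2$, and $\mathsf h^2$ is subadditive over products.

Condition on all the $X_i$ and on which cube $I_l$, if any, contains each $Y_i$. The law of this information does not depend on the signs, because $\int\chi_l=0$. Given it, the groups of responses in different cubes are independent. Responses outside the cubes carry no information.

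Fix $l\ge1$. Let $n_l$ and $n_l'$ count the observations with $Y_i\in I_l$ for which $X_i\in Q_j$ and $X_i\notin Q_j$ respectively. Let $p_\pm$ be the joint density of the first set when $e_jv_l=\pm1$, and $p'_\pm$ that of the second set when $v_l=\pm1$. Then
$$\mathsf h^2(p_+,p_-)\le C\sigma^2n_l,\qquad\mathsf h^2(p'_+,p'_-)\le C\sigma^2n_l'.$$
After averaging over $v_l$, the density of the whole group when $e_j=\pm1$ is $\bar p_\pm=(p_\pm p'_++p_\mp p'_-)/2$. Both the sum and the difference of these densities factorize:
$$\bar p_+\pm\bar p_-=\tfrac12(p_+\pm p_-)(p'_+\pm p'_-).$$
Consequently
$$\mathsf d(\bar p_+,\bar p_-)=\mathsf d(p_+,p_-)\,\mathsf d(p'_+,p'_-)\le C\sigma^4n_ln_l'.$$

The two counts involve distinct observations, so $\mathbb E[n_ln_l']\le n^2/(NK^2)$. The cube $I_0$ contributes at most $Ca^2$ to $\mathsf h^2$ for each observation with $X_i\in Q_j$. Summing over the cubes and averaging over the conditioning, we obtain
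$$\mathsf h^2(P_e,P_{e'})\le C\frac{na^2}N+C\frac{n^2\sigma^4}{NK}\le C\epsilon^2.$$
Total variation is at most $\mathsf h$, so the required bound holds for small $\epsilon$. Together with (19), this proves (16).

Finally, take Family II with $\sigma=0$, $N\asymp n^{d/(2\alpha+d)}$ and $a=\epsilon\sqrt{N/n}$. The regression function of $c_3\chi_0$ then lies in $\mathcal B(\alpha)$, and Step 3 gives $R(\alpha)\ge ca^2\ge c\rho_n(\alpha)$. $\square$

We now prove Theorem 3. Since $R(\alpha)\ge R(\infty)$ and $R(\alpha)\ge c\rho_n(\alpha)\ge c/n$, we have
$$R(\alpha)\ge c\{D/n+\rho_n(\alpha)\}.\tag{20}$$
This settles the case $D=n$. We may therefore assume $R(\infty)\le D/n$.

Let $C_1$ be a large constant, and let $N\ge C_1D$ be a power of $2^d$. We claim that, for both choices of $W$,
$$R(\alpha)\ge c\min(W,N^{-2\alpha/d}).\tag{21}$$
If $N>n$ or $W<C_1D/n$, this follows from (20). Otherwise the first term of (16) is at most $1/C_1$, and (21) follows from (16).

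Take first $W=N^{-(2s+1)}$ and $N\asymp D$. This gives
$$R(\alpha)\ge c\min(D^{-(2s+1)},D^{-2\alpha/d}).$$
Take next $W=\tau_n(N)$, with the smallest $N\ge C_1D$ such that $\tau_n(N)\ge N^{-2\alpha/d}$. This gives
$$R(\alpha)\ge c\min(\theta_n(\alpha),D^{-2\alpha/d}).$$
These two bounds and (20) prove the theorem. $\square$

### 5.6. Proof of Corollary 2

Put $D'=n^{d/(2\alpha'+d)}$. If a sequence of estimators attains $\rho_n(\alpha')$, the number $D$ of Theorem 3 is $O(D')$. Since $D'^{-2\alpha/d}/\rho_n(\alpha)\to\infty$, attaining $\rho_n(\alpha)$ as well requires
$$\theta_n(\alpha)+D'^{-(2s+1)}=O(\rho_n(\alpha)).$$
By (15) and a comparison of exponents, this is condition (8). Conversely, under (8), Theorem 2 shows that $\hat F_{D'}$ attains both rates. This proves (i).

In (ii), sufficiency is Corollary 1. For necessity, apply (i) to the pair $(\alpha'',\alpha')$ and let $\alpha''$ increase to $\alpha'$. The limit of (8) is $\alpha'\le\alpha^*$. $\square$

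### 5.7. Proof of Theorem 4

Sections 5.1–5.4 cover censored data. For the lower bounds, take $C_i=3$. The laws (18) satisfy [A3], and no observation is then censored, so Sections 5.5–5.6 apply unchanged. $\square$

### 5.8. Proof of Proposition 2

Only the lower bound needs proof. Let $R^{\rm ev}(\alpha)$ be the risk restricted to indicators. Fix a law of the form (18), a finite regularity $\alpha$, and a feature $g\in\mathcal G_0$ that is continuous on $A_2$ and has $m_g\in\mathcal B(\alpha)$. For $u\in[0,1]$ and an integer $p$, put
$$E_{p,u}=\big\{y\in A_2:\ \operatorname{frac}(py_1+u)\le(1+g(y))/2\big\}.$$
As $p\to\infty$, the indicator of $E_{p,u}$ converges weakly to $(\mathbb 1_{A_2}+g)/2$, uniformly in $u$.

By (18), the corresponding regression functions lie in a fixed finite-dimensional space of smooth functions. They converge to $1/4+m_g/2$, whose Besov norm is at most $3/4$. They therefore belong to $\mathcal B(\alpha)$ for large $p$ and all $u$, as does $m_{\mathbb 1_{A_2}}=1/2$.

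Since $g=2\int_0^1\mathbb 1_{E_{p,u}}\,du-\mathbb 1_{A_2}$, linearity and Jensen's inequality give
$$\mathbb E\|\hat m_g-m_g\|^2\le10\,R^{\rm ev}(\alpha).$$
Lemma 5 thus holds with $R^{\rm ev}(\alpha')$ in place of $R(\infty)$ and $R^{\rm ev}(\alpha)$ in place of $R(\alpha)$. Since $R^{\rm ev}(\alpha)\ge R^{\rm ev}(\alpha')$, the deductions of Sections 5.5–5.6 apply, with $D$ defined from $R^{\rm ev}(\alpha')$. $\square$
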